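# A short proof of the revised irrepresentable conditions for adaptive LASSO regression against heteroscedastic idiosyncratic factors

Claude

*Autonomous unpublished manuscript*

Zhang and Ng (2020) regress a response on common and idiosyncratic factors estimated by maximum likelihood. Their main theorem states that four revised irrepresentable conditions hold with probability tending to one. In this paper, all four conditions are derived from one approximation: the estimated idiosyncratic factors lie within $O_p(1)$, in spectral norm, of a matrix whose Gram matrix is exactly Wishart. No asymptotic theory of factor analysis is quoted. The argument also shows that the theorem is false as printed. Under the boundedness conventions used in the original proof, two rate conditions are found to be necessary and sufficient for its conclusion, so the conclusion is proved in every case in which it is true. Selection consistency of LASSO and adaptive LASSO follows, and counterexamples are given for the excluded cases.

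AMS 2000 subject classifications: Primary 62J05, 62F12; secondary 62H25.

Keywords and phrases: Adaptive LASSO, Bartlett scores, Factor analysis, Irrepresentable condition, Selection consistency.

## 1. INTRODUCTION

Variable selection by the LASSO of [12] requires weak dependence between the relevant and irrelevant covariates; see [16], and see [17] for the adaptive LASSO. This requirement can fail when the covariates share common factors. One remedy is to include estimated factors in the regression. It is studied with principal components in [9], [7], and [8].

To accommodate heteroscedasticity, Zhang and Ng [15] estimate the factors by maximum likelihood. Their Theorem 3.1 asserts that four conditions, (IR1) to (IR4), follow from the rate assumptions (A1) to (A4) recalled below. Their proof, the only one known to us, imports the convergence rates of [1] and expands each condition around the true factors.

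The proof given here compares the estimated factors with the Bartlett scores [2] computed from the true parameters. These scores have two exact properties. Their residuals are Gaussian and independent of them, and the conditional mean of the true factors given the covariates lies in their span. The error of the comparison is so small that one spectral norm bound replaces all the separate expansions. That bound is proved directly from the likelihood. The only outside results needed are the textbook facts listed in Lemma 1.

The printed statement of [15] cannot be proved, because each of (IR1) to (IR4) can fail under (A1) to (A4). We give necessary and sufficient conditions for (IR1), (IR3), and (IR4), and a sufficient condition for (IR2). Under the conventions on coefficients and weights that [15] uses without stating them, this determines exactly when the conclusion of that theorem holds.

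Several ingredients come from earlier work. The conditioning argument for Gaussian designs, the role of $d\log p/n$, and the use of the optimality conditions follow [13]. Splitting a latent effect into its regression on the covariates and independent noise is used in [4], and the regression part also appears in section 2.1 of [15]. Frobenius norm bounds from a likelihood comparison are obtained in [10], and for diagonal plus low-rank matrices in [14]. Lemma 2 is a version of that argument which allows diverging eigenvalues. The orthogonality of fitted scores and residuals is classical; see [11] for a treatment through the singular value decomposition.

Section 2 describes the model and the estimator. The results are stated in section 3, counterexamples are given in section 4, and section 5 concludes. The proofs are in Appendices A and B.

## 2. PENALIZED REGRESSION AGAINST IDIOSYNCRATIC FACTORS

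This section recalls the setting of [15].

### 2.1 Factor model for the covariates

For $t=1,\dots,n$, let

$$y_t=b^Tf_t+\gamma^T\eta_t+\epsilon_t,\qquad x_t=\Lambda f_t+\eta_t. \tag{1}$$

Here $f_t\sim N(0,I_m)$, $\eta_t\sim N(0,\Phi)$, and $\epsilon_t\sim N(0,\sigma^2)$ are all independent, $\sigma>0$ is fixed, $\Lambda$ is $p\times m$, and $\Phi=\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2)$. Put

$$\Omega=\Lambda\Lambda^T+\Phi,\qquad A=\Lambda^T\Phi^{-1}\Lambda .$$

All the conditions of [1] are assumed in [15]. Of those on the parameters, only the following are needed. For a constant $C_0$, every row $\Lambda_j$ of $\Lambda$, and all large $p$,

$$\|\Lambda_j\|_2\le C_0,\qquad C_0^{-1}\le\sigma_j^2\le C_0,\qquad \lambda_{\min}(A)\ge p/C_0. \tag{2}$$

These are in force throughout. As in the proofs of [15], $m$ is treated as known.

### 2.2 Penalized estimation

Let $X,F,E,Y,\epsilon$ have rows $x_t^T,f_t^T,\eta_t^T,y_t,\epsilon_t$. Put $J=I-\mathbf 1\mathbf 1^T/n$ and $M=X^TJX/(n-1)$. The maximum likelihood estimator $(\hat\Lambda,\hat\Phi)$ minimizes

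$$\ell(\hat\Omega)=\log\det\hat\Omega+\mathrm{tr}(M\hat\Omega^{-1}),\qquad \hat\Omega=\hat\Lambda\hat\Lambda^T+\hat\Phi .$$

The diagonal matrix $\hat\Phi$ has its diagonal entries restricted to $[C_0^{-1},C_0]$, as in Assumption D of [1]. The estimated factors are

$$\hat F=JX\hat K,\qquad \hat E=JX-\hat F\hat\Lambda^T,\qquad \hat K=\hat\Phi^{-1}\hat\Lambda(\hat\Lambda^T\hat\Phi^{-1}\hat\Lambda)^{-1}.$$

The adaptive LASSO estimator $(\hat b,\hat\gamma)$ minimizes

$$\frac1n\|Y-\hat Fb-\hat E\gamma\|_2^2+\lambda\sum_{j=1}^p\omega_j|\gamma_j|. \tag{3}$$

The weights $\omega_j>0$ may depend on the data in any way. The LASSO has $\omega_j\equiv1$.

## 3. MAIN RESULTS

In this section, the approximation is stated first, and the four conditions are then characterized.

### 3.1 Notation

Let $I_0=\{j:\gamma_j\ne0\}$ have size $d\ge1$, and let $I_c$ be its complement. The subscripts $0$ and $c$ select the corresponding entries, columns, or blocks. Put $G_0=(F,E_0)$, $\hat G_0=(\hat F,\hat E_0)$, and $\alpha_0=(b^T,\gamma_0^T)^T$. Let $H$ be the orthogonal projection onto the column space $\mathrm{col}(\hat G_0)$. Write

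$$s=\mathrm{sign}(\gamma_0),\qquad w=(\omega_js_j)_{j\in I_0},\qquad \omega_*=\min_{j\in I_c}\omega_j,\qquad \gamma_*=\min_{j\in I_0}|\gamma_j| .$$

For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. Positive constants $c,C$ may change from line to line. The relation $Z_n\asymp_p a_n$ means that $Z_n/a_n$ and $a_n/Z_n$ are both $O_p(1)$.

The results involve two deterministic quantities, $\tau\ge0$ and $\rho$, defined by

$$\theta=b-\Lambda^T\gamma,\qquad \tau^2=\theta^T(I+A)^{-1}\theta,$$

$$\mu=\mathbb E\max_{j\in I_c}|E_{1j}|,\qquad \rho=\mu\Big(\frac1n\sum_{j\in I_0}\sigma_j^{-2}\Big)^{1/2}.$$

By (2), $\tau$ is of order $\|\theta\|_2/\sqrt p$. It vanishes in the usual linear model $y_t=\gamma^Tx_t+\epsilon_t$. By Lemmas 1 and 3, $\rho$ is of order $\sqrt{d\log p/n}$ when $d=o(p)$.

Finally, put $K=\Phi^{-1}\Lambda A^{-1}$, so that $XK$ contains the Bartlett scores at the true parameters. Let $P$ and $\hat P$ be the orthogonal projections onto $\mathrm{col}(\mathbf 1,XK)$ and $\mathrm{col}(\mathbf 1,X\hat K)$. Define

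$$\tilde E=(I-P)X,\qquad \tilde S=\tilde E^T\tilde E/n,\qquad \hat S=\hat E^T\hat E/n,\qquad \Gamma=\Phi-\Lambda A^{-1}\Lambda^T .$$

### 3.2 Revised irrepresentable conditions

The assumptions of [15] are

- (A1) $p=o(n)$ and $p\to\infty$,
- (A2) $d=o(p)$,
- (A3) $\lambda=o(1/d)$ and $\sqrt{2\log d/n}=o_p(\lambda\omega_*)$,
- (A4) $m=O(1)$.

Its theorem concludes that the following hold, the first two with probability tending to one.

- (IR1) $\big\|\hat E_c^T\hat G_0(\hat G_0^T\hat G_0)^{-1}(0,s^T)^T\big\|_\infty\le v$ for some constant $v<1$.
- (IR2) The function (3), restricted to $\gamma_c=0$, has a stationary point $(\check b,\check\gamma)$ with no zero entry and with $\mathrm{sign}(\check\gamma)=s$.
- (IR3) $\|\hat E_c^T(I-H)\epsilon\|_\infty=o_p(n\lambda\omega_*)$.
- (IR4) $\|\hat E_c^T(I-H)G_0\alpha_0\|_\infty=o_p(n\lambda\omega_*)$.

Everything needed about the factor estimates is contained in the following proposition.

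**Proposition 1.** *Suppose that (A1) and (A4) hold. With probability tending to one, $\hat\Lambda$ and $\hat F$ have rank $m$ and $\hat E=(I-\hat P)X$. Moreover,*

$$\|\hat E-\tilde E\|_2=O_p(1),\qquad \|\hat S-\tilde S\|_2=O_p(n^{-1/2}),\qquad \|\tilde S-\Gamma\|_2=o_p(1).$$

Each of the four conditions then reduces to the size of a Gaussian maximum.

**Theorem 3.1.** *Suppose that (A1), (A2), and (A4) hold. Then*

*(a) (IR1) holds if and only if $\limsup\rho<1$;*

*(b) (IR2) holds if $(1+\tau)\sqrt{\log(2d)/n}+\lambda\|w\|_2=o_p(\gamma_*)$;*

*(c) (IR3) holds if and only if $\sqrt{\log p/n}=o_p(\lambda\omega_*)$;*

*(d) (IR4) holds if and only if $\tau\sqrt{\log p/n}=o_p(\lambda\omega_*)$.*

The proof of (IR2) in [15], at its equations (23) to (26), relies on the following conventions, which are not listed among its hypotheses.

- (A5) $\|\alpha_0\|_\infty=O(1)$, $1/\gamma_*=O(1)$, and $\|w\|_\infty=O_p(1)$.

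With them, the theorem of [15] takes the following exact form.

**Corollary 1.** *Suppose that (A1) to (A5) hold. Then (IR1) to (IR4) all hold if and only if*

$$\limsup\rho<1\qquad\text{and}\qquad(1+\tau)\sqrt{\log p/n}=o_p(\lambda\omega_*). \tag{4}$$

*For the LASSO, the first condition in (4) is automatic.*

The second condition in (4) already follows from (A3) when $\log p=O(\log d)$ and $\tau=O(1)$. For comparison, the bounds (21) and (27) of [15] yield its conclusion only if $d^2=o(p)$, $d^2p=o(n)$, and $\sqrt{\log n/n}=o_p(\lambda\omega_*)$. Under (A5), these requirements imply (4).

**Corollary 2.** *Suppose that (A1) to (A5) and (4) hold, and that $1/\omega_*=O_p(1)$. With probability tending to one, (3) has a unique minimizer, and $\mathrm{sign}(\hat\gamma)=\mathrm{sign}(\gamma)$.*

The requirements $\|w\|_\infty=O_p(1)$ and $1/\omega_*=O_p(1)$ are met by the LASSO. They are also met by $\omega_j=1/|\hat\gamma_j^*|$ when the initial estimator satisfies $\|\hat\gamma^*-\gamma\|_\infty=o_p(1)$.

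## 4. COUNTEREXAMPLES

In this section, $m=1$, $\Lambda=(1,\dots,1)^T$, $\Phi=I$, and $\sigma=1$. Thus $\tau=|b-\sum_j\gamma_j|/\sqrt{1+p}$. All four examples satisfy (A1) to (A4), and the first three satisfy (A5).

**Example 1: (IR3) fails.** Take the LASSO with

$$p=\lfloor\sqrt n\rfloor,\quad d=2,\quad \gamma_0=(1,1)^T,\quad b=2,\quad \lambda=(\log p)^{1/4}/\sqrt n .$$

Theorem 3.1(c) shows that (IR3) fails. In fact, the probability of selecting $I_0$ tends to zero; see Appendix A.

**Example 2: (IR4) fails.** Take the LASSO with

$$p=\lfloor n^{1/3}\rfloor,\quad d=\lfloor n^{1/4}\rfloor,\quad \gamma_0=(1,\dots,1)^T,\quad b=0,\quad \lambda=\log n/\sqrt n .$$

Then $\tau$ is of order $n^{1/12}$, and (IR4) fails by Theorem 3.1(d). Hence replacing $\log d$ by $\log p$ in (A3) does not repair the printed theorem.

**Example 3: (IR1) fails.** Take

$$p=\lfloor n(\log n)^{-1/4}\rfloor,\quad d=\lfloor n(\log n)^{-1/2}\rfloor,\quad \gamma_0=(1,\dots,1)^T,\quad b=0,\quad \lambda=1/n,$$

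with weights $1$ on $I_0$ and $n$ on $I_c$. Then $\rho\to\infty$, and Theorem 3.1(a) applies.

**Example 4: (IR2) fails without (A5).** Divide $\gamma$ and $b$ in Example 1 by $n$. Then (IR2) fails with probability at least $1/2-o(1)$; see Appendix A.

## 5. CONCLUSION

When $p\to\infty$ and $p=o(n)$, the idiosyncratic factors estimated by maximum likelihood behave like a Gaussian design with covariance $\Gamma$. Not observing the common factors raises the error variance from $\sigma^2$ to $\sigma^2+\tau^2$. These two facts give the revised irrepresentable conditions of [15], together with the corrections (4) that their theorem requires.

## APPENDIX A. PROOFS OF MAIN RESULTS

Statements about ranks and inverses are understood to hold with probability tending to one. For orthogonal projections $\Pi,\hat\Pi$ of equal rank, expanding the traces gives

$$\|\hat\Pi-\Pi\|_F=\sqrt2\,\|(I-\hat\Pi)\Pi\|_F. \tag{5}$$

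**Proof of Proposition 1.** Divide the $j$-th covariate by $\sigma_j$, and rescale the true and estimated parameters accordingly. This leaves $XK$ and $X\hat K$ unchanged, changes $\ell$ by a constant, and multiplies $\hat E$ and $\tilde E$ by $\Phi^{-1/2}$. In Steps 1 to 3 we may therefore assume that $\Phi=I$. Put

$$\Delta=\Omega^{1/2}\hat\Omega^{-1}\Omega^{1/2}-I,\qquad \delta=\|\Delta\|_F,\qquad D=\hat\Phi^{-1}-I .$$

Then $\|D\|_2\le C$, and Lemma 2 gives $\delta=O_p(\sqrt{p/n})=o_p(1)$.

*Step 1. (Orthogonality)* When $\delta\le1$, we have $\hat\Omega\succeq\Omega/2$, so $\hat\Omega$ has $m$ eigenvalues at least $cp$. Since $\hat\Phi$ is bounded, $\hat\Lambda$ has rank $m$.

The likelihood equation for $\hat\Lambda$ is $M\hat\Omega^{-1}\hat\Lambda=\hat\Lambda$. Also,

$$\hat\Omega^{-1}\hat\Lambda=\hat\Phi^{-1}\hat\Lambda(I+\hat\Lambda^T\hat\Phi^{-1}\hat\Lambda)^{-1}.$$

Hence the columns of $M\hat K$ lie in $\mathrm{col}(\hat\Lambda)$. Because $\hat K^T\hat\Lambda=I$,

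$$\hat E^T\hat F=(n-1)(I-\hat\Lambda\hat K^T)M\hat K=0 .$$

Together with $\hat E^T\mathbf 1=0$ and $JX=\hat F\hat\Lambda^T+\hat E$, this gives $\hat E=(I-\hat P)X$.

*Step 2. (The column spaces of $K$ and $\hat K$)* Let $\Pi$ and $\hat\Pi$ project onto $\mathrm{col}(K)=\mathrm{col}(\Lambda)$ and $\mathrm{col}(\hat K)$. Put $g=\|\hat\Pi-\Pi\|_F$ and

$$T=\hat\Omega^{-1}-\Omega^{-1}=\Omega^{-1/2}\Delta\,\Omega^{-1/2}.$$

By (2), $\|\Omega^{-1/2}\Pi\|_2\le C/\sqrt p$ and $\Pi_{jj}\le C/p$. Since $D$ is diagonal,

$$\|T\|_F\le\delta,\qquad\|T\Pi\|_F\le C\delta/\sqrt p,\qquad\|D\Pi\|_F\le C\|D\|_F/\sqrt p .$$

By the Woodbury identity, the columns of $\hat\Omega^{-1}-\hat\Phi^{-1}$ lie in $\mathrm{col}(\hat K)$. Therefore

$$(I-\hat\Pi)(I-\Omega^{-1})=(I-\hat\Pi)(T-D). \tag{6}$$

The matrix $I-\Omega^{-1}$ vanishes on $\mathrm{col}(\Lambda)^\perp$, and for large $p$ its eigenvalues on $\mathrm{col}(\Lambda)$ are at least $1/2$. Multiplying (6) on the right by $\Pi$ and using (5) gives

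$$g\le C(\delta+\|D\|_F)/\sqrt p. \tag{7}$$

Multiplying instead by $I-\Pi$ gives $\|(I-\hat\Pi)D(I-\Pi)\|_F\le\delta$. Hence

$$\begin{aligned}\|D\|_F&\le\delta+\|\hat\Pi D\|_F+\|D\Pi\|_F\\&\le\delta+2\|D\Pi\|_F+g\|D\|_2\\&\le\delta+C(\delta+\|D\|_F)/\sqrt p .\end{aligned}$$

As $p\to\infty$, it follows that $\|D\|_F\le C\delta$. Then (7) yields $g=O_p(n^{-1/2})$.

*Step 3. (The residuals)* Let the columns of $Q$ be an orthonormal basis of $\mathrm{col}(\Lambda)$, and put $\hat Q=\hat\Pi Q(Q^T\hat\Pi Q)^{-1}$. Then

$$\mathrm{col}(\hat Q)=\mathrm{col}(\hat K),\qquad \|\hat Q-Q\|_F=O_p(n^{-1/2}),\qquad Q^T(\hat Q-Q)=0 .$$

The last identity removes the common factors from $X(\hat Q-Q)$. By Lemma 1(a),

$$\|X(\hat Q-Q)\|_F=\|E(\hat Q-Q)\|_F=O_p(1).$$

Since $Q^T\Omega Q\succeq cpI$, the same lemma shows that the least singular value of $JXQ$ is at least $c\sqrt{np}$ with probability tending to one. Thus $JX\hat Q$, and hence $\hat F$, has rank $m$.

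The matrix $\hat P-P$ is the difference of the projections onto $\mathrm{col}(JX\hat Q)$ and $\mathrm{col}(JXQ)$. By (5),

$$\|\hat P-P\|_F\le\frac{\sqrt2\,\|X(\hat Q-Q)\|_F}{c\sqrt{np}}=O_p\big((np)^{-1/2}\big).$$

Since $\mathbb E\|X\|_F^2\le Cnp$, we obtain $\|\hat E-\tilde E\|_2=\|(P-\hat P)X\|_2=O_p(1)$.

*Step 4. (The Wishart matrix)* Return to general $\Phi$, and put

$$U=X(I-K\Lambda^T)=E(I-K\Lambda^T).$$

The rows of $U$ are independent $N(0,\Gamma)$ vectors. Their covariance with the corresponding rows of $XK$ is $(I-\Lambda K^T)\Phi K=0$, so $U$ is independent of $XK$.

Now $\tilde E=(I-P)U$, and $P$ is a function of $XK$. Hence $n\tilde S$ is Wishart with $n-m-1$ degrees of freedom and scale $\Gamma\preceq\Phi$. Lemma 1(a) gives $\|\tilde S-\Gamma\|_2=o_p(1)$. In particular $\|\tilde E\|_2=O_p(\sqrt n)$, and Step 3 gives $\|\hat S-\tilde S\|_2=O_p(n^{-1/2})$. □

**Proof of Theorem 3.1.** Two consequences of Proposition 1 are recorded first.

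*The design.* By (2), the entries of $\Phi-\Gamma$ are uniformly $O(1/p)$. For any deterministic index set $L$ of size $o(p)$, it follows that

$$\Gamma_{LL},\ \tilde S_{LL},\ \hat S_{LL}\ \text{ all equal }\ \Phi_{LL}+o_p(1)\ \text{ in spectral norm.} \tag{8}$$

Put

$$B=\hat E_0(\hat E_0^T\hat E_0)^{-1},\qquad R=(I-H)\hat E_c .$$

Then $\|B\|_2=O_p(n^{-1/2})$ and $\|R\|_2\le\|\hat E\|_2=O_p(\sqrt n)$. Since $\hat E^T\hat F=0$, the matrix $R$ is the residual from regressing $\hat E_c$ on $\hat E_0$ alone. In particular, $\hat PB=0$ and $\hat PR=0$.

*The response.* By (1), $G_0\alpha_0=X_0\gamma_0+F\theta$. Gaussian regression of $F\theta$ on $X$ gives

$$F\theta=Xh+\xi,\qquad h=\Phi^{-1}\Lambda(I+A)^{-1}\theta,\qquad \xi\sim N(0,\tau^2I_n),$$

where $X,\xi,\epsilon$ are independent. We have $h^T\Phi h\le\tau^2$. Also $h\in\mathrm{col}(K)$, so $\tilde Eh=0$. With $r=\hat Eh=(\hat E-\tilde E)h$, it follows that

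$$(I-\hat P)G_0\alpha_0=\hat E_0\gamma_0+r+(I-\hat P)\xi,\qquad\|r\|_2=O_p(\tau). \tag{9}$$

**Proof of (a), on (IR1).** Since $\hat E^T\hat F=0$, the left side of (IR1) is $\|\hat E_c^TBs\|_\infty$. Put

$$\tilde B=\tilde E_0(\tilde E_0^T\tilde E_0)^{-1},\qquad N=U_c-U_0\Gamma_{00}^{-1}\Gamma_{0c}.$$

The rows of $N$ are independent centered Gaussian vectors with covariance $V=\Gamma_{cc}-\Gamma_{c0}\Gamma_{00}^{-1}\Gamma_{0c}$. They are independent of $(XK,U_0)$, and hence of $\tilde B$. Since $P\tilde B=0$ and $U_0^T\tilde B=I$,

$$\tilde S_{c0}\tilde S_{00}^{-1}=U_c^T\tilde B=\Gamma_{c0}\Gamma_{00}^{-1}+N^T\tilde B .$$

By Proposition 1 and (8), the left side differs from $\hat S_{c0}\hat S_{00}^{-1}=\hat E_c^TB$ by $O_p(n^{-1/2})$ in spectral norm. Each row of $\Gamma_{c0}\Gamma_{00}^{-1}$ has length at most $C\sqrt d/p$. Therefore

$$\sup_{\|u\|_\infty\le1}\big\|\hat E_c^TBu-N^T\tilde Bu\big\|_\infty=O_p\big(d/p+\sqrt{d/n}\big)=o_p(1). \tag{10}$$

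Conditioning on $\tilde B$ shows that $N^T\tilde Bs=\|\tilde Bs\|_2\,\zeta$ with $\zeta\sim N(0,V)$. By (8),

$$\|\tilde Bs\|_2^2=\frac1n s^T\tilde S_{00}^{-1}s=\frac{1+o_p(1)}n\sum_{j\in I_0}\sigma_j^{-2}.$$

The matrix $\Phi_{cc}-V$ is positive semidefinite with trace $O(1+d/p)=O(1)$. Let $\zeta'\sim N(0,\Phi_{cc}-V)$ be independent of $\zeta$. Then $\mathbb E\|\zeta+\zeta'\|_\infty=\mu$ and $\mathbb E\|\zeta'\|_2=O(1)$, so $\mathbb E\|\zeta\|_\infty=\mu+O(1)$. By Lemma 1(b), $\|\zeta\|_\infty=\mu+O_p(1)$. As $d/n\to0$,

$$\|\hat E_c^TBs\|_\infty=(1+o_p(1))\rho+o_p(1).$$

This proves both directions of (a). □

**Proof of (b), on (IR2).** With the signs fixed at $s$, the stationarity equations have a unique solution. By (9), it is

$$\check b=(\hat F^T\hat F)^{-1}\hat F^TY,\qquad\check\gamma=\gamma_0+B^T(\epsilon+\xi)+B^Tr-\frac{n\lambda}2B^TBw. \tag{11}$$

Given $(X,F)$, the vector $\check b$ has a nondegenerate normal law, so almost surely it has no zero entry. Apply Lemma 1(b) to $B^T(\epsilon+\xi)$ conditionally on $X$, and bound the last two terms of (11) by their lengths. This gives

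$$\|\check\gamma-\gamma_0\|_\infty=O_p\Big((1+\tau)\sqrt{\log(2d)/n}+\lambda\|w\|_2\Big)=o_p(\gamma_*).$$

Hence $\mathrm{sign}(\check\gamma)=s$ with probability tending to one. □

**Proof of (c) and (d), on (IR3) and (IR4).** Let $z\sim N(0,I_n)$ be independent of $X$. We claim that

$$\|R^Tz\|_\infty\asymp_p\sqrt{n\log p}. \tag{12}$$

The upper bound is Lemma 1(b), applied conditionally on $X$. For the lower bound, fix $L\subset I_c$ of size $\lceil\sqrt p\,\rceil$. The matrix $R_L^TR_L/n$ is the Schur complement of $\hat S_{00}$ in the block of $\hat S$ indexed by $I_0\cup L$. Its least eigenvalue is at least that of the block, which by (8) exceeds $c$ with probability tending to one. Lemma 3, applied to $R_L^Tz$ conditionally on $X$, proves (12).

The left side of (IR3) is $\|R^T\epsilon\|_\infty\asymp_p\sqrt{n\log p}$. This proves (c).

By (9), the left side of (IR4) is $\|R^T\xi+R^Tr\|_\infty$. It is zero if $\tau=0$. Otherwise $\|R^Tr\|_2=O_p(\tau\sqrt n)$ is negligible, and (12) gives

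$$\|R^T\xi+R^Tr\|_\infty\asymp_p\tau\sqrt{n\log p}.$$

This proves (d) and completes the proof of the theorem. □

**Proof of Corollary 1.** By Theorem 3.1, (4) is equivalent to (IR1), (IR3), and (IR4) together. It remains to deduce (IR2).

Condition (4) gives $d\log p=O(n)$. By (2) and (A5), $\tau^2=O(d^2/p)=o(d)$. Hence $(1+\tau)^2\log(2d)/n\to0$. Also $\lambda\|w\|_2=O_p(\lambda\sqrt d)=o_p(1)$ by (A3). So Theorem 3.1(b) applies.

For the LASSO, (A3) gives $d^2\log d=o(n)$. Thus $d\log p=O(\sqrt n\log n)$ and $\rho\to0$. □

**Proof of Corollary 2.** By Corollary 1, (IR2) to (IR4) hold. The residual $e$ of the fit (11) satisfies

$$e=(I-H)Y+\frac{n\lambda}2Bw,\qquad \hat E_c^Te=R^TY+\frac{n\lambda}2\hat E_c^TBw. \tag{13}$$

By (IR3) and (IR4), $\|R^TY\|_\infty=o_p(n\lambda\omega_*)$.

Given $\tilde B$, the matrix $N^T\tilde B$ has at most $p^2$ centered Gaussian entries, with variances at most $C\|\tilde B\|_2^2=O_p(1/n)$. By Lemma 1(b), they are uniformly $O_p(\sqrt{\log p/n})$. Then (10) and (A5) give

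$$\|\hat E_c^TBw\|_\infty=o_p(1)+O_p\big(d\sqrt{\log p/n}\big)=o_p(\omega_*),$$

where the last step uses (4), $d\lambda\to0$, and $1/\omega_*=O_p(1)$.

Thus, with probability tending to one, $|\hat E_j^Te|<n\lambda\omega_j/2$ for all $j\in I_c$. Together with (IR2), these are the Karush–Kuhn–Tucker conditions for the convex function (3), so $(\check b,\check\gamma,0)$ is a minimizer.

All minimizers have the same residual, because the loss is strictly convex in the fitted values. The strict inequalities then force every minimizer to vanish on $I_c$. Uniqueness follows because $\hat G_0$ has full column rank. □

**Proof of the claims in Examples 1 and 4.** In both examples $\theta=0$, so $\xi=r=0$.

In Example 1, suppose that a minimizer has support $I_0$. Then (13) holds with $w$ replaced by the signs of that minimizer, and $\|\hat E_c^Te\|_\infty\le n\lambda/2$. On this event,

$$\|R^T\epsilon\|_\infty\le\frac{n\lambda}2\big(1+\sqrt2\,\|\hat E\|_2\|B\|_2\big)=O_p(n\lambda).$$

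Since $n\lambda=o(\sqrt{n\log p})$, (12) shows that the event has probability tending to zero.

In Example 4, (11) gives $s^T\check\gamma\le2/n+(Bs)^T\epsilon$. Given $X$, the last term is centered normal with variance $\|Bs\|_2^2=(2+o_p(1))/n$. Hence $s^T\check\gamma<0$ with probability at least $1/2-o(1)$, and this excludes (IR2). □

## APPENDIX B. TECHNICAL LEMMAS

**Lemma 1.** *The following standard results hold.*

*(a) (See Theorem II.13 of [5].) Let $W$ be a $k\times q$ matrix of independent $N(0,1)$ variables, with $q\le k$. For $t>0$, with probability at least $1-2e^{-t^2/2}$, all its singular values lie within $\sqrt q+t$ of $\sqrt k$. In particular, $\|W^TW/k-I\|_2=O_p(\sqrt{q/k})$.*

*(b) (Maximal and Gaussian Poincaré inequalities; see sections 2.5 and 3.7 of [3].) If $z$ is a centered Gaussian vector in $\mathbb R^k$ whose coordinates have variances at most $v$, then*

$$\mathbb E\|z\|_\infty\le\sqrt{2v\log(2k)},\qquad \mathrm{Var}\,\|z\|_\infty\le v .$$

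*(c) (See [6].) The squared Frobenius distance from a matrix to the matrices of rank at most $k$ is the sum of its squared singular values, omitting the $k$ largest.*

**Lemma 2.** *Suppose that (A1) and (A4) hold and $\Phi=I$. Let $\hat\Omega=\hat\Lambda\hat\Lambda^T+\hat\Phi$, where $\hat\Lambda$ is $p\times m$ and $\hat\Phi$ is diagonal and positive definite. If $\ell(\hat\Omega)\le\ell(\Omega)$, then $\Delta=\Omega^{1/2}\hat\Omega^{-1}\Omega^{1/2}-I$ satisfies*

$$\|\Delta\|_F=O_p(\sqrt{p/n}).$$

*Proof.* Put $\delta=\|\Delta\|_F$ and $Z=\Omega^{-1/2}M\Omega^{-1/2}-I$. The matrix $(n-1)(I+Z)$ is standard Wishart with $n-1$ degrees of freedom. Lemma 1(a) and $\mathbb EZ_{jj}^2=2/(n-1)$ show that $\|Z\|_2$ and $\|\mathrm{diag}\,Z\|_F$ are both $O_p(\sqrt{p/n})$.

For $x>-1$, we have $x-\log(1+x)\ge x^2/\{2(1+|x|)\}$. Applying this to the eigenvalues of $\Delta$, and then using $\ell(\hat\Omega)\le\ell(\Omega)$, gives

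$$\frac{\delta^2}{2(1+\delta)}\le\mathrm{tr}\,\Delta-\log\det(I+\Delta)\le-\mathrm{tr}(Z\Delta). \tag{14}$$

Both $\Omega^{1/2}-I$ and $\hat\Omega^{-1}-\hat\Phi^{-1}$ have rank at most $m$. So $\Delta$ differs from the diagonal matrix $D=\hat\Phi^{-1}-I$ by a matrix of rank at most $3m$.

Obtain $D'$ from $D$ by setting its $3m$ entries of largest absolute value to zero. Lemma 1(c) gives $\|D'\|_F\le\delta$. Then $\Delta-D'$ has rank at most $6m$ and Frobenius norm at most $2\delta$. Consequently,

$$|\mathrm{tr}(Z\Delta)|\le\delta\,\|\mathrm{diag}\,Z\|_F+2\delta\sqrt{6m}\,\|Z\|_2 .$$

By (14), $\delta/(1+\delta)=O_p(\sqrt{p/n})$. Since $p/n\to0$, the lemma follows. □

**Lemma 3.** *Let $z\sim N(0,V)$ in $\mathbb R^k$, with $V\succeq vI$ and $v>0$. Then, for an absolute constant $c>0$,*

$$\Pr\big(\|z\|_\infty\le\sqrt{v\log k}\big)\le\exp(-ck^{1/3}).$$

*Proof.* In distribution, $z=z'+\sqrt v\,z''$, where $z'\sim N(0,V-vI)$ and $z''\sim N(0,I)$ are independent. Among intervals of a given length, the centered one has the largest standard normal probability. Conditioning on $z'$ therefore bounds the probability by $(1-q)^k$, where

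$$q=\Pr\big(|z_1''|>\sqrt{\log k}\big)\ge ck^{-2/3}.$$

The result follows from $(1-q)^k\le e^{-kq}$. □

## REFERENCES

[1] Bai J., Li K. (2012) Statistical analysis of factor models of high dimension, *The Annals of Statistics*, **40** 436–465.

[2] Bartlett M. S. (1937) The statistical conception of mental factors, *British Journal of Psychology*, **28** 97–104.

[3] Boucheron S., Lugosi G., Massart P. (2013) *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press.

[4] Ćevid D., Bühlmann P., Meinshausen N. (2020) Spectral deconfounding via perturbed sparse linear models, *Journal of Machine Learning Research*, **21**. arXiv:1811.05352.

[5] Davidson K. R., Szarek S. J. (2001) Local operator theory, random matrices and Banach spaces, In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366, North-Holland.

[6] Eckart C., Young G. (1936) The approximation of one matrix by another of lower rank, *Psychometrika*, **1** 211–218.

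[7] Fan J., Ke Y., Wang K. (2020) Factor-adjusted regularized model selection, *Journal of Econometrics*, **216** 71–85.

[8] Fan J., Lou Z., Yu M. (2022) Are latent factor regression and sparse regression adequate? arXiv:2203.01219.

[9] Kneip A., Sarda P. (2011) Factor models and variable selection in high-dimensional regression analysis, *The Annals of Statistics*, **39** 2410–2447.

[10] Rothman A. J., Bickel P. J., Levina E., Zhu J. (2008) Sparse permutation invariant covariance estimation, *Electronic Journal of Statistics*, **2** 494–515.

[11] Sundberg R., Feldmann U. (2013) Distribution-free factor analysis: estimation theory and applicability to high-dimensional data, arXiv:1312.7439.

[12] Tibshirani R. (1996) Regression shrinkage and selection via the lasso, *Journal of the Royal Statistical Society: Series B*, **58** 267–288.

[13] Wainwright M. J. (2009) Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso), *IEEE Transactions on Information Theory*, **55** 2183–2202.

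[14] Wu Y., Qin Y., Zhu M. (2018) High-dimensional covariance matrix estimation using a low-rank and diagonal decomposition, arXiv:1802.06048.

[15] Zhang K., Ng C. T. (2020) Adaptive LASSO regression against heteroscedastic idiosyncratic factors in the covariates, *Statistics and Its Interface*, **13** 65–75.

[16] Zhao P., Yu B. (2006) On model selection consistency of Lasso, *Journal of Machine Learning Research*, **7** 2541–2563.

[17] Zou H. (2006) The adaptive lasso and its oracle properties, *Journal of the American Statistical Association*, **101** 1418–1429.
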